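# Superlinear Lower Bounds for Oblivious Incremental Pose Graph Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the current pose of a robot can be estimated to modest accuracy at constant or polylogarithmic amortized cost per step. The answer is negative for *oblivious* algorithms, whose sequence of operations may depend on the whole pose graph and a nominal trajectory but not on the measured values. We construct planar trajectories of $N$ steps, each of length at most one, with the same isotropic noise on every measurement. On them, an oblivious algorithm with word size $w\ge\log_2N$ needs $(N/\sqrt K)^{1.105}/w$ operations to keep its squared Mahalanobis error below $K$ with probability $0.9$. The bound uses no complexity assumption. It holds for the linearized problem, and for the nonlinear problem with inverse-polynomially small noise. If steps may be polynomially long, the bound becomes $N^{1.29}/w$. For long steps and the linearized problem, time $N^{1.29}$ is also ruled out for all randomized algorithms under the online matrix-vector conjecture.

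## 1 Introduction

Pose graph optimization (PGO) recovers a set of poses from noisy measurements between pairs of them [1, 2]. In simultaneous localization and mapping (SLAM), the graph grows as the robot moves, and the newest pose must be reported before the next measurement arrives. This form of PGO is called incremental smoothing.

Much work has aimed at making the cost of a step nearly independent of the size of the map. Examples are sparse information filters [3], submaps [4], Treemap [5], iSAM2 [6] and selective updates [7]. Their guarantees are empirical, asymptotic, or restricted to maps with small separators. Frese [8] formulated the natural accuracy requirement, that the error should not be much larger than the least one the measurements permit. Fan and Murphey [1] observed that cheap generalized proximal iterations reach modest accuracy much sooner than second-order methods, and they announced an extension to incremental smoothing. This leaves a basic question. If modest accuracy is enough, can every pose graph be smoothed at nearly constant amortized cost?

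The lower bounds that we know do not answer it. Those for dynamic algebraic problems concern exact answers [9]. Those for dynamic least squares [10], which assume the online matrix-vector (OMv) conjecture [11], need deletions or high accuracy. Kyng and Zhang [12] showed that trusses encode arbitrary linear systems, but their result concerns batch solvers and allows widely varying lengths and stiffnesses. The usual dynamic reductions also reuse one hard gadget many times. A smoother only accumulates information, so an input that has been measured cannot be reset.

In this paper, we prove the following worst-case bounds. An algorithm is $K$-accurate if its squared error, measured against the optimal covariance, is at most $K$ with probability $0.9$.

- With steps of length at most one and identical noise on all edges, a $K$-accurate oblivious algorithm needs $(N/\sqrt K)^{1.105}/w$ operations (Theorem 3). For $K,w=N^{o(1)}$, this exceeds $N^{0.1}$ per step. For such $w$, the bound is still superlinear at $K=N^{0.18}$. It covers the linearized problem and the nonlinear problem at inverse-polynomially small noise.
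- With polynomially long steps, the exponent rises to $1.29$. For the linearized problem, it then applies to arbitrary randomized algorithms unless the OMv conjecture is false (Theorem 4).

We know of no earlier superlinear lower bound for incremental smoothing at this level of accuracy.

The proof has two main ingredients. First, a straight run of odometry determines its length much better than its lateral offset, so it acts as a bar of a linkage. A trajectory can therefore encode a linear circuit. The elastic view of pose graphs goes back to [13], and the use of linkages to encode equations follows [12]. Second, a construction of Cohn, Kleinberg, Szegedy and Umans [14], devised for fast matrix multiplication, packs many hard matrix-vector products into one fast convolution. Each product has fresh inputs, and the inputs that have not yet been measured cancel exactly. The convolution is cheap to build, but a smoother must evaluate the products one at a time.

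Section 2 fixes notation, Section 3 describes the convolution, and Section 4 defines the problem. Section 5 encodes the convolution as a pose graph. Sections 6 and 7 give the lower bounds, and Section 8 concludes. All proofs are in Appendix A.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean norm of vectors and the operator norm of matrices. A vector $u\in\mathbb R^2$ has coordinates $u^1,u^2$, and $u^\perp=(-u^2,u^1)$. The rotation through $\theta$ is $R(\theta)$. The symbols $C,C_0,C_1,C_2$ and the notations $O(\cdot)$, $\Theta(\cdot)$ refer to absolute constants, except in Section 7 and its proof, where constants may depend on the fixed exponent and algorithm.

## 3 Simultaneous Matrix-Vector Products

Fix integers $1\le m<D$, and let $G=(\mathbb Z_2^2)^D$ and $n=|G|=4^D$. Let $\mathcal H\subset G$ consist of the elements whose $D$ coordinates are all nonzero. For each $S\subset\{1,\dots,D\}$ with $|S|=m$, let $B_S$ be the set of elements with support exactly $S$. Let $A_S$ be the set of those with support exactly the complement of $S$. Then

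$$k\triangleq|A_S|=3^{D-m},\qquad k'\triangleq|B_S|=3^m,\qquad |\mathcal H|=kk'.$$

These sets are the example of the simultaneous double product property in [14], with unequal sizes.

Let $h:G\to\mathbb R$ equal $\pm1$ on $\mathcal H$ and $0$ elsewhere, and let $\hat h(\chi)=\sum_v(-1)^{\chi\cdot v}h(v)$. For $\Lambda\ge\max_\chi|\hat h(\chi)|$, define

$$W=\big[h(b+v)/\Lambda\big]_{b,v\in G},\qquad M_S=\big[h(b+v)\big]_{b\in B_S,\,v\in A_S}.$$

**Lemma 1.** Let $L=4D+1$. Then,

(a) the entries of $M_S$ are the values of $h$ on $\mathcal H$, each occurring once;

(b) $W_{bv}=0$ if $b\in B_S$, $v\in A_{S'}$ and $S\ne S'$;

(c) $W=W_L\cdots W_1$, where every product of consecutive factors has norm at most $2$. Each entry of $W_lz$ has the form $\alpha z_v+\beta z_{v'}$ with $|\alpha|,|\beta|\le1$, and each entry of $z$ is an operand twice.

*Proof.* See Appendix A.1.

Thus one circuit of size $O(nD)$ multiplies $\binom Dm$ different vectors by the matrices $M_S$. For random $h$, each $M_S$ is a uniformly random sign matrix.

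## 4 Problem Formulation

### 4.1 Missions and Accuracy

A *mission* with $N$ steps and step bound $a\ge1$ consists of nominal positions $t_0,\dots,t_N\in\mathbb R^2$, with $\|t_T-t_{T-1}\|\le a$, and a set of edges. Step $T$ brings the odometry edge $(T-1,T)$ and at most one loop closure $(i,T)$, where $i<T$ and $t_i=t_T$. The mission is known in advance, which only helps the algorithm.

For a noise level $\sigma$, the true poses are $(t_i+\sigma u_i,\,R(\sigma\theta_i))$. The unknown is $\xi=(\xi_i)$, where $\xi_i=(u_i,\theta_i)$ and $\xi_0=0$. We call $\xi$ *admissible* if $\|\xi\|_\infty\le aN^2$.

The *nonlinear model* is that of [1, 2] with equal weights. Each relative translation has noise $\mathcal N(0,\sigma^2I)$. Each relative rotation has Langevin noise with concentration $\sigma^{-2}/2$, so the error angle $\phi$ has density proportional to $\exp(\sigma^{-2}\cos\phi)$. The *linear model* is its first-order form, in which the edge $e=(i,j)$ returns

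$$y_e=J_e\xi+\mathcal N(0,I_3),\qquad J_e\xi=\big(u_j-u_i-\theta_i(t_j-t_i)^\perp,\ \theta_j-\theta_i\big).\tag{1}$$

All noises are independent. The data $y_e$ correspond to the relative translation $t_j-t_i+\sigma(y_e^1,y_e^2)$ and the relative rotation $R(\sigma y_e^3)$.

**Lemma 2.** If $\xi$ is admissible and $\sigma\le(aN)^{-5}$, then under this correspondence the data of the two models are within $O(N^{-1/2})$ in total variation.

*Proof.* See Appendix A.2.

Let $\Sigma_T\in\mathbb R^{3\times3}$ be the covariance of the least-squares estimate of $\xi_T$ in (1), using the edges up to step $T$. It is the Cramér–Rao bound for the current pose. A *smoother* outputs an estimate $\hat\xi_T$ before step $T+1$. In the nonlinear model it outputs a pose, which we express in the same coordinates. It is *$K$-accurate* if, for every admissible $\xi$ and every $T\ge1$,

$$\Pr\big[(\hat\xi_T-\xi_T)^\top\Sigma_T^{-1}(\hat\xi_T-\xi_T)\le K\big]\ge0.9.\tag{2}$$

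Least squares is $7$-accurate in the linear model. Nothing is required for past poses, and no covariance has to be reported.

### 4.2 Oblivious Smoothers

A *machine* has words of $w$ bits and at most $2^w$ operations, each mapping three words to one. It has a fixed measurable encoding of real numbers as words, and a fixed decoding. Each measurement arrives as three words, which encode its two translation coordinates and its angle.

An *oblivious smoother* has one list of instructions for each step. An operand is a constant, a random word, a measurement word already received, or the result of an earlier instruction. The estimate at step $T$ is given by three results in that step's list. The lists may depend on the entire mission in any way, at no cost, but not on the measured values. The cost is the total number of instructions.

This class contains Kalman and information filters, and sparse factorization with an ordering chosen from the graph. It contains submap and sparsification schemes determined by the mission. It also contains proximal, conjugate gradient, multigrid and message-passing iterations run on a fixed schedule. A restart test, as in [1], is covered by evaluating both branches. A stopping test is covered when it is charged its maximum number of iterations. Savings from skipping work according to the data, as with the thresholds of iSAM2 [6], are not covered. Section 7 addresses such algorithms.

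## 5 Linear Circuits as Pose Graphs

### 5.1 The Truss

A truss has joints at given positions, which may coincide, and bars between joints. If the joints have displacements $u_c$, the *elongation* $\epsilon_\gamma$ of the bar $\gamma=(c,c')$ is the component of $u_{c'}-u_c$ along the bar.

We start with joints $O$ and $O'$ at $(-10,0)$ and $(0,-10)$. A *guide* with normal $\nu$ for a joint $c$ consists of a new joint $c^\circ$ and four bars. The joint $c^\circ$ lies at the position of $c$ plus $\nu$. The bars are $Oc^\circ$, $O'c^\circ$, $c^\circ c$ and a new copy of $OO'$.

For each layer $l=0,\dots,L$ and each $v\in G$, we place a *register* joint at $(0,0)$, with a guide of normal $(1,-1)$. Its *value* $z_v^{(l)}$ is its horizontal displacement. Layer $0$ holds the inputs, and layer $L$ holds the outputs. Suppose that register $c$ is to hold $\alpha z_v+\beta z_{v'}$, where $v,v'$ are registers of the preceding layer. We then add the following *gate*:

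- a joint $c_1$ at $(1,0)$, with a bar to $v$ and a guide of normal $(2\alpha,-1)$;
- a joint $c_2$ at $(0,1)$, with a bar to $v'$ and a guide of normal $(-1,2\beta)$;
- a joint $c_3$ at $(1,1)$, with bars to $c_1$, $c_2$ and $c$.

The truss has $\Theta(nL)$ bars, with lengths in $[1,15]$.

**Lemma 3.** For this truss,

(a) every displacement with $u_O=0$ satisfies $\|z^{(L)}-Wz^{(0)}\|^2\le CL\sum_\gamma\epsilon_\gamma^2$;

(b) for $x\in\mathbb R^G$ there is a displacement $u(x)$, linear in $x$, with no elongation and $u_O=0$. It moves input $v$ by $(x_v,x_v)$ and gives $z^{(L)}=Wx$. Moreover, $\|u_c\|\le C\|x\|$ for every joint, and
$$\sum_{\gamma=(c,c')}\big(\|u_c\|^2+\|u_{c'}\|^2\big)\le CL\|x\|^2.$$

*Proof.* See Appendix A.3.

### 5.2 The Mission

Fix an integer $p\ge2$. The robot starts at $O$ and drives straight *legs*, each in $p$ equal steps. A *transfer* consists of three legs, from the current position through $(100,0)$ and $(100,100)$ to a target. All positions are finally multiplied by $ap/256$, so the steps have lengths in $[a/256,a]$.

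At the first *visit* to a joint, the current pose becomes the representative of that joint. Pose $0$ represents $O$. At each later visit, a loop closure joins the representative to the current pose. There are two kinds of task.

- To *drive* the bar $(c,c')$, transfer to $c$, visit it, drive one leg to $c'$, and visit it.
- To *read* an output register, transfer to it and visit it. We call the last step of this task a *reading*.

The *input bar* of $v\in G$ is an additional bar from $O$ to input register $v$. The loop closure at its end is the *input closure* of $v$.

The robot first drives all bars of the truss, and the input bars of all $v\notin\bigcup_SA_S$. It then goes through the sets $S$ in a fixed order. In *window* $S$, it drives the input bars of $A_S$ and then reads the outputs in $B_S$.

The number of steps is $N_1=\Theta(nDp)$, independently of $h$. We may append stationary steps to reach any $N\ge N_1$.

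**Theorem 1.** For this mission,

(a) $[\Sigma_T]_{11}\le C_1Lp$ at every reading $T$;

(b) there is a linear map $x\mapsto\xi(x)$ on $\mathbb R^G$ with $\|\xi(x)\|_\infty\le C_2\|x\|$ and the following properties. At the reading $T$ of output $b$, we have $u_T^1=(Wx)_b$. At the input closure $e$ of $v$, we have $J_e\xi(x)=-(x_v,x_v,0)$. All other edges together satisfy

$$\sum_e\|J_e\xi(x)\|^2\le\frac{C_2L}{a^2p^3}\|x\|^2.\tag{3}$$

*Proof.* See Appendix A.4.

By (a), an accurate smoother must report $(Wx)_b$ with error about $\sqrt{Kp}$. By (b), inputs as large as about $ap^{3/2}$ stay uncertain until their window. This gap comes from the coupling of rotations and translations. With known headings, the information matrix would be a graph Laplacian, whose marginals have sparse approximations [15].

## 6 Lower Bounds for Oblivious Smoothers

We first bound the work in each window.

**Theorem 2.** Let $D$ be sufficiently large, $D/3\le m\le D/2$, $K\ge1$ and

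$$(ap)^2\ge C_0K\,3^mD^3.\tag{4}$$

Fix $N\ge N_1$ and a machine with $w\ge\log_2N$. Fix either the linear model or the nonlinear model with $\sigma\le(aN)^{-5}$. Then there are $h$ and $\Lambda$ such that every $K$-accurate oblivious smoother executes at least $3^D/(200w)$ instructions in each of the $\binom Dm$ windows.

*Proof.* See Appendix A.5.

Choosing the parameters gives the main result.

**Theorem 3.** There is an absolute constant $N_0$ with the following property. Let $K\ge1$ and $N\ge N_0\sqrt K$, and fix a machine with $w\ge\log_2N$. Then, in the linear model and in the nonlinear model with any fixed $\sigma\le(aN)^{-5}$,

(a) there is a mission with $N$ steps and $a=1$ on which every $K$-accurate oblivious smoother executes at least $(N/\sqrt K)^{1.105}/w$ instructions;

(b) there is a mission with $N$ steps and $a=\sqrt K\,N^{1/5}$ on which every $K$-accurate oblivious smoother executes at least $N^{1.29}/w$ instructions.

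*Proof.* See Appendix A.6.

*Remark 1.* The cost comes from having to answer on time. The proof uses only the first coordinate at the readings, to within $\sqrt{KC_1Lp}$. In the linear model with $K$ a large constant, an algorithm that waits until the end attains this accuracy in $O(N)$ arithmetic operations.

Indeed, summing the axial measurements along each bar gives independent unbiased estimates of the elongations, with variance at most $p+2$. Substituting them into the recursion (5) of Appendix A.3 estimates every output with variance $O(Lp)$. The loop closure at a reading then gives the current pose's first coordinate.

*Remark 2.* In the linear model, the same bounds hold on $SE(3)$. When the nominal positions lie in a plane, the linearized measurements split into (1) and a system in the three out-of-plane variables. The latter data can be treated as random words.

## 7 Lower Bounds for General Smoothers

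In the OMv problem, a Boolean matrix of order $\bar n$ is given, and then $\bar n$ vectors arrive one at a time. Each Boolean product must be output before the next vector arrives. The OMv conjecture [11] states that, for every $\varepsilon>0$, no randomized algorithm does this in total time $O(\bar n^{3-\varepsilon})$ with error probability at most $1/3$.

**Theorem 4.** Fix $c>0$. Suppose that a randomized algorithm on a RAM with $O(\log N)$-bit words has the following properties in the linear model, for all missions with $a\le N^{c+2}$ and nominal positions of $O(\log N)$ bits.

(a) It preprocesses the mission in polynomial time.

(b) It then receives the measurements online, rounded to $O(\log N)$ bits, and always uses total time at most $N^{1.29}$.

(c) It is $N^c$-accurate.

Then the OMv conjecture is false.

*Proof.* See Appendix A.7.

Here the control flow and memory accesses may depend on the data in any way.

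## 8 Conclusions

For oblivious algorithms with $N^{o(1)}$-bit words, incremental smoothing has polynomial amortized cost on worst-case missions. This holds with unit steps, identical noise on all edges and a large tolerance for error. An incremental version of the proximal methods of [1] with a fixed schedule can therefore have a polylogarithmic guarantee only on a restricted class of maps.

Several questions remain open. We do not know the optimal exponent. Our bound for general algorithms is conditional and needs long steps. The nonlinear bound needs small noise. Finally, the hard missions overlap themselves heavily and revisit two poses many times, so they do not rule out fast smoothing on maps of bounded density.

## A Proofs

### A.1 Proof of Lemma 1

**Proof of (a).** Every element of $\mathcal H$ splits uniquely into its part on $S$ and its part off $S$.

**Proof of (b).** Since $|S|=|S'|$, some coordinate lies in $S'\setminus S$. Both $b$ and $v$ vanish there, so $b+v\notin\mathcal H$.

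**Proof of (c).** Let $U=2^{-D}[(-1)^{\chi\cdot v}]$. Fourier inversion gives $W=U\,\mathrm{diag}(\hat h/\Lambda)\,U$.The matrix $2^DU$ is a product of $2D$ butterfly matrices. Each has two entries $\pm1$ in every row and column, and has norm $\sqrt2$. Halving every second factor gives a factorization of $U$ whose consecutive products have norm at most $\sqrt2$. The diagonal factor has norm at most $1$, and for it we take $v'=v$ and $\beta=0$. ∎

### A.2 Proof of Lemma 2

The true relative translation on the edge $(i,j)$ is

$$R(-\sigma\theta_i)\big(t_j-t_i+\sigma(u_j-u_i)\big)=t_j-t_i+\sigma\big(u_j-u_i-\theta_i(t_j-t_i)^\perp\big)+O(\sigma^2a\|\xi\|_\infty^2).$$

There are at most $2N$ edges. In units of $\sigma$, the remainders therefore have total Euclidean norm $O(\sigma a^3N^{9/2})=O(N^{-1/2})$. This bounds the distance between the two Gaussian laws.

The true relative angle is exactly $\sigma(\theta_j-\theta_i)$. Its noise, divided by $\sigma$, has density proportional to $\exp(\sigma^{-2}(\cos\sigma z-1))$ on $|z|\le\pi/\sigma$. The exponent equals $-z^2/2+O(\sigma^2z^4)$ and is at most $-2z^2/\pi^2$. Hence this law is within $O(\sigma^2)$ of $\mathcal N(0,1)$, and all angles together contribute $O(N\sigma^2)$. ∎

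### A.3 Proof of Lemma 3

**Proof of (a).** Subtract an infinitesimal rotation about $O$ so that $u_{O'}$ is parallel to $OO'$. This changes no elongation. It also changes no register value, because the registers lie on the horizontal line through $O$. Now $u_{O'}$ is a fixed unit vector times the elongation of any copy of $OO'$.

Every joint $c^\circ$ lies in $[-1,3]^2$. Its bars to $O$ and $O'$ are within $20^\circ$ of horizontal and vertical, respectively. Consequently $u_{c^\circ}$, and then $\nu\cdot u_c$, is a linear combination of the four elongations of the guide, with bounded coefficients.

Consider a gate. Write $\simeq$ for equality up to such a combination of the elongations of its bars and of the guides of $c_1,c_2,c,v'$. The bars and guides give, in order,

$$u_{c_1}\simeq(z_v,\,2\alpha z_v),\qquad u_{c_2}\simeq(2\beta z_{v'},\,z_{v'}),\qquad u_{c_3}\simeq(2\beta z_{v'},\,2\alpha z_v),$$

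$$2z_c\simeq u_c^1+u_c^2\simeq u_{c_3}^1+u_{c_3}^2\simeq2(\alpha z_v+\beta z_{v'}).$$

Each bar occurs in the error of a bounded number of gates. Thus

$$z^{(l)}=W_lz^{(l-1)}+\delta^{(l)},\qquad\sum_l\|\delta^{(l)}\|^2\le C\sum_\gamma\epsilon_\gamma^2,\tag{5}$$

where each entry of $\delta^{(l)}$ is a fixed linear function of $O(1)$ elongations. By Lemma 1(c), $\|z^{(L)}-Wz^{(0)}\|\le2\sum_l\|\delta^{(l)}\|$. The Cauchy–Schwarz inequality proves (a).

**Proof of (b).** Keep $O$, $O'$ and all joints $c^\circ$ fixed. Put $z^{(l)}=W_l\cdots W_1x$, and move each register by its value times $(1,1)$. Move $c_1,c_2,c_3$ according to the formulas above, read as equalities. Every elongation is then zero.

Each moving joint lies on $O(1)$ bars, and $\|z^{(l)}\|\le2\|x\|$ for all $l$. Both bounds follow. ∎

### A.4 Proof of Theorem 1

**Proof of (a).** Let $T$ be the reading of $b\in B_S$, and let $\mathcal E(\xi)$ be the sum of $\|J_e\xi\|^2$ over the edges up to step $T$. Then

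$$[\Sigma_T]_{11}=\sup_\xi\frac{(u_T^1)^2}{\mathcal E(\xi)}.$$

Give each joint the displacement of its representative, so that $u_O=0$.

On a leg, the term $\theta_i(t_j-t_i)^\perp$ in (1) is perpendicular to the leg. The elongation of a driven bar is therefore a signed sum of the axial components of $J_e\xi$ over its $p$ odometry edges and at most two loop closures. Different bars use different edges. Summing over all truss bars and input bars driven so far gives

$$\sum_\gamma\epsilon_\gamma^2\le(p+2)\,\mathcal E(\xi).\tag{6}$$

The elongation of the input bar of $v$ is $z_v^{(0)}$. If this bar has not yet been driven, then $v\in A_{S'}$ for some $S'\ne S$, and $W_{bv}=0$ by Lemma 1(b). Hence (6) gives

$$|(Wz^{(0)})_b|^2\le4(p+2)\mathcal E(\xi).$$

Lemma 3(a) and (6) now give $|z_b^{(L)}|^2\le CLp\,\mathcal E(\xi)$. Finally, the loop closure at the reading gives $|u_T^1-z_b^{(L)}|^2\le\mathcal E(\xi)$. This proves (a).

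**Proof of (b).** We first bend a single leg. Number its poses $0,\dots,p$, and let $d$ be its step vector. For $\lambda\in\mathbb R$, set

$$\theta_i=\lambda\,i(p-i),\qquad u_{i+1}=u_i+\theta_id^\perp.$$

The end angles vanish, and so do the translation parts of (1). Also,

$$u_p-u_0=\lambda\frac{p^3-p}{6}d^\perp,\qquad\sum_{i=0}^{p-1}(\theta_{i+1}-\theta_i)^2=\lambda^2\frac{p^3-p}{3}.$$

The leg can thus absorb any relative displacement $\Delta$ perpendicular to it, with

$$\sum_e\|J_e\xi\|^2=\frac{12\|\Delta\|^2}{\|d\|^2(p^3-p)}\le\frac{C\|\Delta\|^2}{a^2p^3}.\tag{7}$$

The first leg of a transfer is within $6^\circ$ of horizontal, and the second is vertical. Any $\Delta\in\mathbb R^2$ is a sum of two vectors perpendicular to these legs, each of norm $O(\|\Delta\|)$. We bend these two legs and translate the third. A transfer therefore absorbs any $\Delta$ with the bound in (7).

Now take $u(x)$ from Lemma 3(b). Give each pose that visits a joint $c$ the perturbation $(u_c(x),0)$, with one exception: the last pose of an input bar gets the perturbation $0$. Input bars then stay undeformed. Truss bars have no elongation, so they can be bent to fit their endpoints, as can all transfers. Appended stationary poses copy the preceding perturbation.

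The input closure of $v$ has $J_e\xi=-(x_v,x_v,0)$, and every other loop closure has $J_e\xi=0$. At the reading of $b$ we have $u_T^1=(Wx)_b$.

Each visit is an endpoint of at most two bars or transfers, and each output is read at most once. So (7) and Lemma 3(b) give (3). The explicit formulas also give $\|\xi(x)\|_\infty=O(\|x\|)$, since $a\ge1$. ∎

### A.5 Proof of Theorem 2

We use a counting argument in the manner of Shannon [16]. Set

$$\Lambda^2=2kk'\ln(4n),\qquad s^2=\frac{a^2p^3}{C_2L},\qquad\eta^2=KC_1Lp,\qquad q=\Big\lfloor\frac{kk'}{200w}\Big\rfloor.$$

For a large enough $C_0$, condition (4) implies

$$8\eta\Lambda\le s\sqrt k.\tag{8}$$

Fix an $(s/20)$-net $\mathcal M$ of the ball of radius $3s\sqrt k$ in $\mathbb R^k$, with $|\mathcal M|\le(121\sqrt k)^k$. None of these objects depends on $h$.

**Step 1: one function fits few rows.** For $\mu_0\in\mathcal M$, let

$$x\sim\mathcal N(\mu_0,\tfrac{s^2}{2}I_k),\qquad Y_v=-(x_v,x_v,0)+\mathcal N(0,I_3).\tag{9}$$

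Say that a measurable function $f$ *fits* $\rho\in\{\pm1\}^k$ at $\mu_0$ if

$$\Pr\big[\,|f(Y)-\rho\cdot x/\Lambda|\le\eta\,\big]\ge2/3.$$

Suppose that $f$ fits $\rho$ and $\rho'$, which differ in $\Delta>0$ places. Then $|(\rho-\rho')\cdot x|\le2\eta\Lambda$ with probability at least $1/3$. The variable $(\rho-\rho')\cdot x$ is Gaussian with variance $2\Delta s^2$. Bounding its density gives

$$\frac13\le\frac{2\eta\Lambda}{s\sqrt{\pi\Delta}},$$

so $\Delta\le k/4$ by (8). All fitted rows thus lie in one Hamming ball of radius $k/4$. By Hoeffding's inequality, a fixed $f$ fits a uniformly random row at a fixed $\mu_0$ with probability at most $e^{-k/8}$.

**Step 2: choice of $h$.** Consider programs with at most $q$ instructions, whose operands are constants, earlier results, or the $3k$ words encoding $Y$. Let $\mathcal F$ be the set of tuples $(f_1,\dots,f_{k'})$ obtained by decoding $k'$ distinct results of such a program.

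In the nonlinear model, we first convert $Y$ to relative poses as in Section 4.1, and we divide the decoded results by $\sigma$. These conversions do not depend on $h$, because loop closures have nominal length zero and readings take place at the origin.

If $q<k'$, then $\mathcal F$ is empty. Otherwise, since $3k,q\le N\le2^w$,

$$|\mathcal F|\le\big(2^w(2^w+3k+q)^3\big)^qq^{k'}\le2^{8wq}\le2^{kk'/25}.$$

Call a $k'\times k$ sign matrix *easy* if, for some tuple in $\mathcal F$ and some $\mu_0\in\mathcal M$, at least half of its rows are fitted by the corresponding functions. Choose the signs of $h$ independently and uniformly. By Lemma 1(a) and Step 1, for large $D$,

$$\Pr[M_S\text{ is easy}]\le2^{kk'/25}\,(121\sqrt k)^k\,2^{k'}e^{-kk'/16}\le e^{-kk'/40}.$$

Here we used $k,k'\ge3^{D/3}$ and $k\le3^D$. There are at most $2^D$ sets $S$.

Hoeffding's inequality also gives

$$\Pr\big[\max_\chi|\hat h(\chi)|>\Lambda\big]\le2n\,e^{-\Lambda^2/(2kk')}=1/2.$$

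We can therefore fix $h$ such that $\max|\hat h|\le\Lambda$ and no $M_S$ is easy.

**Step 3: a cheap window makes its matrix easy.** Suppose that a $K$-accurate oblivious smoother executes at most $q$ instructions in window $S$. Draw $x\sim\mathcal N(0,s^2I)$ on $A_S$, and set it to zero elsewhere. Run the smoother on data from the linear model with $\xi=\xi(x)$, converted if necessary.

Since $\mathbb E\|x\|^2=s^2k$ and $N\ge np$, this $\xi$ is admissible with probability $1-o(1)$. Say that the reading of $b\in B_S$ *fails* if

$$|\hat u_T^1-(M_Sx)_b/\Lambda|>\eta.$$

By (2), Theorem 1 and Lemma 2, each reading fails with probability at most $0.1+o(1)\le0.12$.

Let $Y$ be the data at the input closures of $A_S$, and let $Z$ be all other data of the mission. By (3),

$$Z=Ex+\mathcal N(0,I)\qquad\text{with}\qquad E^\top E\preceq s^{-2}I.$$

Given $Z$, the vector $x$ is thus Gaussian with covariance

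$$(s^{-2}I+E^\top E)^{-1}\succeq\tfrac{s^2}{2}I.$$

We may consequently realize $x=\mu+g$, where $g\sim\mathcal N(0,\frac{s^2}2I)$ is independent of $(\mu,Z)$. The noise in $Y$ is independent of all of these, and $\mathbb E\|\mu\|^2=s^2k/2$.

Condition on $\mu$, $Z$ and the smoother's random words. By Markov's inequality, the conditional failure probability, averaged over $b\in B_S$, exceeds $0.15$ with probability at most $0.8$. Also, $\|\mu\|>3s\sqrt k$ with probability at most $1/18$. Fix values for which neither event occurs. At least half of the readings then have conditional failure probability at most $0.3$.

All results computed before the window are now constants. So are all measurement words other than those of $Y$. The estimates at the readings therefore form a tuple in $\mathcal F$.

The conditional law of $(x,Y)$ is (9) with mean $\mu$. Replacing $\mu$ by a nearest point of $\mathcal M$ changes this law by at most $1/(20\sqrt\pi)<0.03$ in total variation. Since $0.7-0.03>2/3$, at least half of the rows of $M_S$ are fitted. Hence $M_S$ is easy, contrary to the choice of $h$.

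Every window thus uses at least $q+1>3^D/(200w)$ instructions. ∎

### A.6 Proof of Theorem 3

**Proof of (a).** Take $D=3r$, $m=r$ and $a=1$, and let $p$ be the least integer satisfying (4). Then

$$N_1=\Theta\big(\sqrt K\,(64\sqrt3)^r\,r^{5/2}\big).$$

Choose the largest $r$ with $N_1\le N$, so that $N=\Theta(N_1)$. By Theorem 2, the cost is at least

$$\binom{3r}{r}\frac{27^r}{200w}\ge\frac{(729/4)^r}{200w(3r+1)}.$$

Since $\ln(729/4)/\ln(64\sqrt3)=1.1056\ldots$, this is at least $(N/\sqrt K)^{1.105}/w$ once $N/\sqrt K$ is large.

**Proof of (b).** Take $D=2r$, $m=r$ and $p=2$. Choose the largest $r$ with $N_1=\Theta(r16^r)\le N$. Since $16^{2/5}>3$, the value $a=\sqrt K\,N^{1/5}$ satisfies (4) for large $r$. The cost is at least

$$\binom{2r}{r}\frac{9^r}{200w}\ge\frac{36^r}{200w(2r+1)}.$$

The claim follows from $\ln36/\ln16=1.2924\ldots$. ∎

### A.7 Proof of Theorem 4

Take $D=2r$, $m=r$, $p=2$, $\Lambda=n$ and $N=N_1=\Theta(r16^r)$. Then $k=k'=3^r$, and every $h$ is allowed. Let $a$ be the largest power of two not exceeding $N^{c+2}$. All nominal positions are then dyadic numbers of $O(\log N)$ bits. Put

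$$\eta=\sqrt{N^cC_1Lp},\qquad s=\lceil3n\eta\rceil.$$

**Step 1: a simulated run.** Choose $h$ uniformly. Choose $x_v$ independently and uniformly from $\{0,s\}$ for $v\in\bigcup_SA_S$, and set $x_v=0$ otherwise. At the input closure of $v$, feed the algorithm $-(x_v,x_v,0)$ plus standard Gaussian noise. At every other edge, feed it noise alone. The rounded Gaussians can be sampled in polylogarithmic time each, with total error $o(1)$.

The perturbation $\xi(x)$ is admissible for large $r$. By (3), the signal omitted from the data has squared norm

$$O(Ls^2n/a^2)=O(N^{c+3}/a^2)=o(1).$$

The simulated data are therefore within $o(1)$ of the true data for $\xi(x)$ in total variation.

Let $z=x_{A_S}/s\in\{0,1\}^k$. At the reading of $b\in B_S$, the true first coordinate is $(s/n)(M_Sz)_b$. Since $s/n\ge3\eta$, rounding the estimate recovers the integer $(M_Sz)_b$ with probability at least $0.9-o(1)$.

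On every run, at most one percent of the windows take more time than

$$t^*=100N^{1.29}\Big/\binom{2r}{r}.$$

Because $16^{1.29}/4<9$, we have $t^*=O(k^{2-\varepsilon})$ for some $\varepsilon\in(0,1)$.

**Step 2: random products.** Given a uniformly random $k\times k$ sign matrix $M$, choose $S$ uniformly and define $h$ by $M_S=M$. By Lemma 1(a), $h$ is uniform and independent of $S$. As preprocessing, simulate the run up to the start of window $S$. This takes time polynomial in $k$.

Given a uniformly random $z\in\{0,1\}^k$, simulate the window with $x_{A_S}=sz$. Stop if the algorithm exceeds time $t^*$, and afterwards undo its writes to memory. The window has $O(k)$ steps, so this takes time $O(k^{2-\varepsilon})$. Each fixed entry of $Mz$ is recovered with probability at least $0.89-o(1)\ge0.88$.

The affine change from signs to $\{0,1\}$ gives the same guarantee for a uniformly random matrix and vector over $\mathbb F_2$.

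**Step 3: arbitrary products.** We apply the self-reduction of [17]. Write an arbitrary matrix and vector over $\mathbb F_2$ as $M_1+M_2$ and $z_1+z_2$, with $M_1$ and $z_1$ independent and uniform. Each of the four pairs $(M_i,z_j)$ is uniform. Their four products therefore give each entry correctly with probability at least $1-4\cdot0.12=0.52$.

A majority vote over $O(\log k)$ independent copies makes the error an arbitrarily small inverse polynomial in $k$. Multiplying by $O(\log k)$ random submasks of a vector then gives its Boolean product with the same kind of guarantee. The correct answers are unique, so a union bound also covers adaptively chosen vectors.

Finally, split an OMv matrix of order $\bar n$ into blocks of order $k=\Theta(\bar n^{\delta})$, for a small constant $\delta>0$. Preprocessing all blocks takes time $\bar n^2k^{O(1)}=O(\bar n^{2.5})$. The $\bar n$ products take total time $\bar n^3k^{-\varepsilon}\log^{O(1)}\bar n$. Both bounds are truly subcubic, which contradicts the OMv conjecture. ∎
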